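\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,microtype,cite}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sM}[1]{sM_{\langle #1\rangle}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\PGL}{PGL}

\title{The number of symmetries of a rank $r$ Waring decomposition of $\sM{n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
  Conner found a rank 18 Waring decomposition of the symmetrized matrix
  multiplication tensor $\sM{3}$ with 432 symmetries, and proposed its group as
  a guide to larger matrices. I show that for fixed $\delta>0$ and
  $n^{\omega+\delta}\le r\le n^3$, where $\omega$ is the exponent of matrix
  multiplication, the largest number of symmetries of a Waring decomposition of
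  $\sM{n}$ of rank at most $r$ is $n^{\Theta(r/n^2)}$. The implied constants
  depend only on $\delta$. For $n=3$, I show that no decomposition of rank at
  most 36 has more than 432 symmetries, and I give one of rank 37 with 720.
\end{abstract}

The \emph{exponent of matrix multiplication} $\omega$ is the least number such
that the $n\times n$ matrix multiplication tensor $M_{\langle n\rangle}$ has rank
$n^{\omega+o(1)}$. Strassen's bound $\omega<2.81$ \cite{str69} has been lowered
to $2.3714$ \cite{adv}, and a recent preprint gives $\omega\le 9/4$ \cite{oai}.
Chiantini, Hauenstein, Ikenmeyer, Landsberg and Ottaviani showed that the same
exponent governs the Waring rank $R_s(\sM{n})$ of the cubic form
$\sM{n}=\tr X^3$ \cite{poly17}. Conner then wrote $\sM{3}$ as a sum of 18 cubes
permuted by a group of order 432, and expressed the hope that so large a group
would point to generalizations for larger $n$ \cite{con}.

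This raises the question of how large the group can be when the number of cubes
is given. For $M_{\langle n\rangle}$, symmetry groups of particular
decompositions are computed in \cite{bur,cilo,bilr}. Pan's algorithms
\cite{pan,bur} and those of Grochow and Moore \cite{gm} have
$n^{\Theta(n)}$ symmetries, but use $\Theta(n^3)$ terms. Ballard, Ikenmeyer,
Landsberg and Ryder note that averaging realizes any finite group of symmetries
of the tensor if the rank is allowed to grow \cite{bilr}. Jordan's theorem gives
an abelian normal subgroup of index $n^{O(n)}$ \cite{col}, but takes no account
of the rank, and I know of no earlier general bound that does. I determine the
logarithm of the largest possible order up to a constant factor, for ranks
between $n^{\omega+\delta}$ and $n^3$, and I find exactly how many terms are
needed to exceed 432 when $n=3$.

Let $V=\CC^n$, $n\ge2$, and for a matrix $m$ let $m^{(3)}$ be the cubic form
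$\tr(mX)^3$. A \emph{Waring decomposition of rank $r$} is a set
$S=\{m_1^{(3)},\ldots,m_r^{(3)}\}$ of nonzero cubes, called its terms, with sum
$\sM{n}$. It need not be minimal. The group $\PGL(V)\rtimes\ZZ_2$ acts on
matrices by conjugation and transposition. As in \cite{con}, the \emph{symmetry
group} $\Gamma_S$ is the subgroup preserving $S$. Let $\gamma(n,r)$ be the
maximum of $|\Gamma_S|$ over decompositions of rank at most $r$.

A variant of Pan's trilinear aggregation \cite{pan} supplies examples. Fix
$1\le p\le n$. Let $\mathcal T$ be the set of triples in $\{1,\ldots,n\}^3$ with
some entry at most $p$, let $X_0$ be $X=(x_{ab})$ with its first $p$ rows and
columns deleted, and put
$\ell_{ab}=\sum_{c:(a,b,c)\in\mathcal T}(x_{ab}+3x_{bc}+3x_{ca})$. Then
\begin{equation}\label{agg}
\begin{split}
 \tr X^3=\tr X_0^3&+\frac16\sum_{(a,b,c)\in\mathcal T}(x_{ab}+x_{bc}+x_{ca})^3\\
 &-\frac1{12}\sum_{a,b}\bigl((\ell_{ab}+x_{ab})^3+(\ell_{ab}-x_{ab})^3
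 -2\ell_{ab}^3\bigr).
\end{split}
\end{equation}
This follows by summing $(x+y+z)^3=6xyz+\sum_{\rm cyc}x^2(x+3y+3z)$ over
$\mathcal T$ and using $(\ell+x)^3+(\ell-x)^3-2\ell^3=6x^2\ell$. Cyclic shifts
of a triple give the same cube, so the first sum has at most $pn^2$ distinct
terms. Permuting the first $p$ indices fixes $X_0$ and permutes the terms of each
sum. Decomposing $\tr X_0^3$ minimally and collecting proportional terms gives
the following.

\begin{theorem}\label{example}
  For $1\le p\le n$, there is a Waring decomposition of $\sM{n}$ of rank at most
  $R_s(\sM{n})+(p+3)n^2$ with at least $p!$ symmetries.
\end{theorem}

The main result is that no group, acting in any way, does better than a fixed
power of this once $r/n^2$ is at least a fixed power of $n$.

\begin{theorem}\label{main}
  For every $\alpha>0$ there is a constant $C$ with the following property. If
  $n$ is sufficiently large and $n^\alpha\le k\le n$, then every Waring
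  decomposition of $\sM{n}$ of rank at most $kn^2$ has at most $n^{Ck}$
  symmetries. Consequently, for fixed $\delta>0$ and $n\to\infty$,
  \[
    \gamma(n,r)=n^{\Theta(r/n^2)}\qquad\text{for }n^{\omega+\delta}\le r\le n^3,
  \]
  with implied constants depending only on $\delta$.
\end{theorem}

For $n=3$ the first values can be found exactly. The \emph{Valentiner group} is
the subgroup of $\PGL_3(\CC)$ isomorphic to $A_6$, which is unique up to
conjugacy. Each of its 36 subgroups of order 10 commutes with exactly one rank
one idempotent. Call these $P_1,\ldots,P_{36}$.

\begin{theorem}\label{three}
  $\gamma(3,r)=432$ for $18\le r\le36$, and $\gamma(3,37)=720$. The last value is
  attained by
  \[
    \sM{3}=\frac56\sum_{j=1}^{36}\bigl(P_j-\tfrac15I\bigr)^{(3)}
    +\frac1{25}I^{(3)}.
  \]
\end{theorem}

The proof of Theorem~\ref{main} has two parts. We first find $O(k)$ terms whose
common centralizer in the group acts by scalars on a subspace of dimension
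$\Omega(n)$. We then bound the order of any group acting in this way. Bounding
a group by fixing a few random points goes back to Babai \cite{bab}. The
difficulty here is to manage with $O(k)$ terms rather than $O(k\log n)$.

Fix a decomposition $S$ of rank $r$. Polarizing it gives
\begin{equation}\label{polar}
  \tfrac12(XY+YX)=\sum_{j=1}^r\tr(m_jX)\tr(m_jY)\,m_j .
\end{equation}
Taking $X=I$ shows that the $m_j$ span all matrices. Thus $\Gamma_S$ faithfully
permutes the $3r$ matrices $\zeta m_j$ with $\zeta^3=1$, and is finite. Let $G$
be the preimage in $\SL(V)$ of $\Gamma_S\cap\PGL(V)$, and fix a $G$-invariant
Hermitian form on $V$. Write $P_U$ for the orthogonal projection onto a subspace
$U$. For $H\le G$, let $\bar H$ be its image in $\PGL(V)$ and let $H_j$ be the
centralizer of $m_j$ in $H$. Then $|H:H_j|\le3r$.

The first lemma refines the usual flattening argument. It bounds the cost of
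making prescribed blocks of all the $m_j$ vanish.

\begin{lemma}\label{flat}
  Let $U_b$, $b\in\mathcal I_1\sqcup\mathcal I_2$, be mutually orthogonal
  subspaces of $V$, and let $F\subseteq\mathcal I_1\times\mathcal I_2$. Suppose
  subspaces $A_{jb}\subseteq U_b$ satisfy $w^\ast m_jv=0$ for all $j$, all
  $(b,c)\in F$, and all $v\in A_{jb}$, $w\in A_{jc}$. Then
  \[
    \sum_{j=1}^r\ \sum_{b\in\mathcal I_1\sqcup\mathcal I_2}\dim(U_b/A_{jb})
    \ \ge\ n\sum_{(b,c)\in F}\dim U_b\dim U_c .
  \]
\end{lemma}

\begin{proof}
  For $b\in\mathcal I_1$ and $c\in\mathcal I_2$ put
  $\mathcal Y_b=\{Y\mid Y=YP_{U_b}\}$ and $\mathcal X_c=\{X\mid X=P_{U_c}X\}$.
  For $X\in\mathcal X=\bigoplus_c\mathcal X_c$ and
  $Y\in\mathcal Y=\bigoplus_b\mathcal Y_b$ we have $YX=0$, so
  \[
    w^\ast XYv=2\sum_j\tr(m_jX)\tr(m_jY)\,w^\ast m_jv .
  \]
  Regard this as a pairing of $v\otimes X\in U_b\otimes\mathcal X$ with
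  $w^\ast\otimes Y\in U_c^\ast\otimes\mathcal Y$. The left side shows that it
  factors through the projections $\pi_c$ onto $U_b\otimes\mathcal X_c$ and
  $\pi_b$ onto $U_c^\ast\otimes\mathcal Y_b$, and that it pairs these two spaces
  perfectly. Each has dimension $n\dim U_b\dim U_c$.

  Let $L_b\subseteq U_b\otimes\mathcal X$ consist of the tensors whose
  contraction with $\tr(m_j\,\cdot\,)$ lies in $A_{jb}$ for every $j$. Its
  codimension is at most $\sum_j\dim(U_b/A_{jb})$. Define
  $L_c\subseteq U_c^\ast\otimes\mathcal Y$ in the same way, using
  $\{w^\ast\mid w\in A_{jc}\}$. For $(b,c)\in F$, the right side shows that $L_b$
  and $L_c$ pair to zero. So the codimensions of $\pi_cL_b$ and $\pi_bL_c$ add up
  to at least $n\dim U_b\dim U_c$. Since $L_b\subseteq\bigoplus_c\pi_cL_b$, the
  codimensions of the $\pi_cL_b$, summed over $c$, are at most that of $L_b$.
  The same holds for $L_c$, and summing over $F$ finishes the proof.
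\end{proof}

We measure how close a group is to acting by scalars with an entropy, of the
kind used for inclusions of algebras in \cite{pp}. Let $b$ run over the
irreducible representations of $H\le G$ occurring in $V$. Write $d_b$ for the
dimension, $e_b$ for the multiplicity and $V_b$ for the isotypic component, and
set
\[
  \Phi(H)=\sum_b\dim V_b\,\log(e_b/d_b),\qquad\text{so that }
  |\Phi(H)|\le n\log n .
\]
We use Greek letters for the irreducible representations of subgroups of $H$.
Along a chain of subgroups, all the isotypic projections commute. Hence for
$K\le H$,
\begin{equation}\label{gain}
  \Phi(K)-\Phi(H)=\sum_{b,\beta}\dim(V_b\cap V_\beta)
  \Bigl(\log\frac{d_b}{d_\beta}+\log\frac{e_\beta}{e_b}\Bigr).
\end{equation}
If $V_b\cap V_\beta\ne0$ then $d_\beta\le d_b$, and $e_\beta$ is at least the sum
of $e_b$ over all such $b$. So both logarithms are nonnegative whenever they
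contribute.

\begin{lemma}\label{round}
  For every $\alpha>0$ there is $\epsilon>0$ such that the following holds for
  large $n$, $k\ge n^\alpha$ and $r\le kn^2$. Suppose $H\le G$ acts by scalars on
  no subspace of dimension at least $\epsilon n$. Then for some $s\ge1$ there are
  $s$ of the $m_j$, repetitions allowed, whose common centralizer $K$ in $H$
  satisfies
  \[
    \Phi(K)-\Phi(H)\ge\epsilon s\,\frac{n\log n}{k}.
  \]
\end{lemma}

The model for the proof is a random graph, in which almost every new edge joins
two components as long as the components are small. The number of components
cannot fall at this rate for long, so large components appear. Here the vertices
are the isotypic components of $H$, the edges come from the $m_j$, and a function
$\Psi$ takes the place of the number of components.

\begin{proof}
  Put $E=n^{\alpha/20}$, $L=1+\lfloor20/\alpha\rfloor$, $\eta=L^{-2}$ and
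  $\epsilon=\eta^3/(1000L)$, and suppose the conclusion fails. Since $E^L>n$,
  there are $d$ and $e$ such that
  \[
    \mathcal I=\{b\mid d\le d_b<Ed,\ e\le e_b<Ee\},\qquad
    V'=\bigoplus_{b\in\mathcal I}V_b
  \]
  satisfy $\dim V'\ge\eta n$. Call an irreducible representation of a subgroup of
  $H$ \emph{large} if its dimension is at least $d/E$. The failure for $s=1$ says
  \begin{equation}\label{single}
    \Phi(H_j)-\Phi(H)<\epsilon n(\log n)/k\qquad\text{for all }j.
  \end{equation}
  Let $Z_j$ be the sum of the irreducible $H_j$-submodules of $V'$ which are not
  large. It is the sum of its intersections with the $V_b$. Each of its
  dimensions contributes at least $\log E>(\log n)/L$ to \eqref{gain}, so
  \begin{equation}\label{small}
    \sum_j\dim Z_j\le\epsilon Ln^3\le\eta^2n^3/1000 .
  \end{equation}

  We first show that $\dim V_b<\eta n/6$ for every $b\in\mathcal I$. Otherwise
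  write the offending component as $V_b=W\otimes\CC^{e_b}$, with $W$ irreducible.
  By the hypothesis on $H$ we have $d_b\ge2$. A large $H_j$-submodule of $W$ of
  dimension at most $d_b/2$ would contribute at least $E^{-2}\dim V_b\log2$ to
  \eqref{gain}, contrary to \eqref{single}. So
  $V_b\cap Z_j^\perp=W_j\otimes\CC^{e_b}$, with $W_j$ zero or irreducible under
  $H_j$. By Schur's lemma, the compression of $m_j$ to this space has the form
  $1\otimes x$. Split $W=W'\oplus W''$ orthogonally, with both dimensions at least
  $d_b/3$. Then $w^\ast m_jv=0$ whenever $v\in W'\otimes\CC^{e_b}$ and
  $w\in W''\otimes\CC^{e_b}$ are orthogonal to $Z_j$. Lemma~\ref{flat} gives
  $2\sum_j\dim Z_j\ge\eta^2n^3/324$, contradicting \eqref{small}.

  Next we show that each $m_j$ links few of the $V_b$. For an irreducible
  representation $\beta$ of a subgroup of $H$, let
  $\sigma(\beta)=\{b\in\mathcal I\mid V_b\cap V_\beta\ne0\}$. Let $B_j$ be the
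  union of the sets $\sigma(\beta)$ having at least two elements, where $\beta$
  runs over the large representations of $H_j$. Each $b\in B_j$ contributes at
  least $(d/E)\,e_b\log(1+e/e_b)\ge(de/E)\log2$ to $\Phi(H_j)-\Phi(H)$. By
  \eqref{single}, for large $n$,
  \begin{equation}\label{support}
    de\,|B_j|\le E^2n/k .
  \end{equation}

  Call $\beta$ \emph{good} if it is large and $|\sigma(\beta)|\le E^2$. If the
  restriction of $\beta$ to a smaller group has a good constituent, then $\beta$
  is good. Put $s=\lceil100k/\eta^2\rceil$. Let $K$ be the centralizer in $H$ of
  at most $s$ of the $m_j$, and for $b\in\mathcal I$ let $U_b$ be the sum of the
  $V_b\cap V_\beta$ over the good representations $\beta$ of $K$. Each remaining
  dimension of $V'$ contributes at least $\log E$ to \eqref{gain}. Since
  $\frac12\eta n\log E\ge\epsilon sn(\log n)/k$, the failure of the conclusion
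  forces $\sum_b\dim U_b>\eta n/2$. Every $U_b$ has dimension less than
  $\eta n/6$, so we can split $\mathcal I=\mathcal I_1\sqcup\mathcal I_2$ with
  $\sum\dim U_b\ge\eta n/6$ over each part.

  Fix a list $R$ of $s$ indices from $\{1,\ldots,r\}$, and define
  \[
    f_\beta(i)=\sum_{b\in B_i}\dim(V_b\cap V_\beta),\qquad
    \psi_\beta=\max_{i\in R}f_\beta(i),\qquad
    \Psi(K)=\sum_{\beta\text{ good}}\psi_\beta .
  \]
  The function $\Psi$ is defined on all subgroups of $H$ and takes values in
  $[0,n]$. Put $D_j(K)=\sum_{\beta\text{ good}}\max(0,f_\beta(j)-\psi_\beta)$. We
  claim that for every $R$ and every $K$ as above,
  \begin{equation}\label{drop}
    \frac1r\sum_{j=1}^r\bigl(\Psi(K)-\Psi(K_j)+D_j(K)\bigr)
    \ge\frac{\eta^2n}{40k}.
  \end{equation}

  To prove this, fix $j$, and let $\beta$ and $\beta'$ denote representations of
  $K$ and $K_j$ respectively. Let $t_{\beta\beta'}$ be the fraction of the
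  dimension of $\beta$ that is $\beta'$-isotypic. Then
  $\sum_{\beta'}t_{\beta\beta'}=1$ and
  \[
    \dim(V_b\cap V_\beta\cap V_{\beta'})=t_{\beta\beta'}\dim(V_b\cap V_\beta),
    \qquad f_{\beta'}=\sum_\beta t_{\beta\beta'}f_\beta .
  \]
  For each good $\beta'$ choose $i(\beta')\in R$ attaining $\psi_{\beta'}$. Call a
  pair $(\beta,\beta')$ with $\beta$ good \emph{kept} if $\beta'$ is good and
  $\sigma(\beta)$ meets $B_{i(\beta')}$, and \emph{lost} otherwise. A good
  $\beta'$ occurs only in good $\beta$, so
  $\Psi(K_j)\le\sum_{\rm kept}t_{\beta\beta'}\psi_\beta$. Therefore
  $\Psi(K)-\Psi(K_j)\ge\sum_{\rm lost}t_{\beta\beta'}\psi_\beta$. Let $N_j$ be the
  sum of the spaces $V_b\cap V_\beta\cap V_{\beta'}$ with $b\in B_j$ and
  $(\beta,\beta')$ lost. Then
  \begin{equation}\label{lost}
    \dim N_j=\sum_{\rm lost}t_{\beta\beta'}f_\beta(j)
    \le\Psi(K)-\Psi(K_j)+D_j(K).
  \end{equation}

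  We bound $\sum_j\dim N_j$ from below with Lemma~\ref{flat}. For $i\in R$, let
  $\hat B_i$ be the union of the sets $\sigma(\beta)$ meeting $B_i$, where $\beta$
  runs over the good representations of $K$. By dimension, each $b\in\mathcal I$
  lies in $\sigma(\beta)$ for at most $E^2$ large $\beta$. So
  $|\hat B_i|\le E^4|B_i|$, and \eqref{support} gives
  $\sum_{b\in\hat B_i}\dim V_b\le E^8n/k$. Let $F$ consist of the pairs in
  $\mathcal I_1\times\mathcal I_2$ not contained in any one $\hat B_i$, $i\in R$.
  This set does not depend on $j$. Since $E^{16}=o(k)$,
  \[
    \sum_{(b,c)\in F}\dim U_b\dim U_c\ \ge\ \frac{\eta^2n^2}{36}
    -s\Bigl(\frac{E^8n}{k}\Bigr)^2=\Bigl(\frac{\eta^2}{36}-o(1)\Bigr)n^2 .
  \]

  Put $A_{jb}=U_b\cap Z_j^\perp\cap N_j^\perp$, and suppose $w^\ast m_jv\ne0$ with
  $v\in A_{jb}$, $w\in A_{jc}$ and $b\ne c$. The matrix $m_j$ preserves the
  isotypic components of $H_j$, so $v$ and $w$ have nonzero projections onto a
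  common one. Its type is large because $v\perp Z_j$, and hence $b,c\in B_j$. In
  the same way, $v$ and $w$ have nonzero projections onto a common isotypic
  component $V_{\beta'}$ of $K_j$. Thus $v$ has a nonzero projection onto some
  $V_b\cap V_\beta\cap V_{\beta'}$. Here $\beta$ is good because $v\in U_b$, and
  $(\beta,\beta')$ is kept because $v\perp N_j$. It follows that
  $b\in\hat B_{i(\beta')}$. The same holds for $c$, so $(b,c)\notin F$.

  Lemma~\ref{flat} therefore applies. Both $Z_j$ and $N_j$ are sums of their
  intersections with the $V_b$, so it gives
  $\sum_j(\dim Z_j+\dim N_j)\ge(\eta^2/36-o(1))n^3$. By \eqref{small},
  $\sum_j\dim N_j\ge\eta^2n^3/40$ for large $n$. Together with \eqref{lost} and
  $r\le kn^2$, this proves \eqref{drop}.

  Finally, choose the $s$ entries of $R$ and further indices $j_1,\ldots,j_s$
  independently and uniformly at random. Let $K^t$ be the centralizer in $H$ of
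  $m_{j_1},\ldots,m_{j_t}$. Given $j_1,\ldots,j_{t-1}$, the functions $f_\beta$
  for $K^{t-1}$ are fixed, while $j_t$ and the entries of $R$ are exchangeable.
  So $f_\beta(j_t)>\psi_\beta$ with probability at most $1/(s+1)$. As
  $f_\beta\le\dim V_\beta$, the expectation of $D_{j_t}(K^{t-1})$ is at most
  $n/(s+1)$. Apply \eqref{drop} to $K^{t-1}$, take expectations, and sum over
  $t=1,\ldots,s$. The values of $\Psi$ telescope, and we obtain
  $2n\ge s\eta^2n/(40k)\ge5n/2$, a contradiction.
\end{proof}

For the second part we use Shearer's inequality \cite{cgfs}: if $A$ is a finite
subset of a product of sets, and every coordinate belongs to at least $t$ members
of a list of sets of coordinates, then $|A|^t$ is at most the product of the sizes
of the corresponding projections of $A$.

\begin{lemma}\label{scalar}
  If $H\le G$ acts by scalars on a subspace $U$ of dimension $u\ge1$, then
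  $(u^2-r/T)\log|\bar H|\le r\log T$ for every $T\ge1$.
\end{lemma}

\begin{proof}
  By rescaling, identify $\bar H$ with a unitary group fixing $U$ pointwise. Write
  $U^\perp$ as an orthogonal sum of irreducible submodules $W$. Say that an orbit
  of $\bar H$ on $S$ \emph{sees} $W$ if its members have $P_Um_jP_U\ne0$ and
  $P_Wm_jP_U\ne0$.

  At least $u^2$ orbits see each $W$. Indeed, $P_Um_jP_U$ is constant along an
  orbit up to scalars. With fewer orbits we could choose $X=P_UXP_U\ne0$ such
  that $\tr(m_jX)=0$ on all of them. For every $Y=P_WYP_U$, multiplying
  \eqref{polar} by $P_W$ on the left and $P_U$ on the right would then give
  $YX=0$, which is false.

  Suppose the orbit $O$ sees $W$. The permutation of $O$ induced by $g\in\bar H$
  determines $gm_jg^{-1}$ for the terms of $O$, since the nonzero block
  $P_Um_jP_U$ fixes the cube root of unity. So it determines $gP_Wm_jP_U$. The
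  images of the maps $P_Wm_jP_U$ span a nonzero submodule of $W$, hence all of
  $W$. Thus the permutation determines $g|_W$.

  Embed $\bar H$ in $\prod_W\GL(W)$. Its projection to the factors seen by $O$ has
  at most $|O|!$ elements. Discard the orbits of size greater than $T$, of which
  there are at most $r/T$. Shearer's inequality for the others gives
  $|\bar H|^{u^2-r/T}\le\prod_O|O|!\le T^r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
  Start from $H=G$ and apply Lemma~\ref{round} for as long as its hypothesis
  holds. Since $\Phi$ can increase by at most $2n\log n$, the process stops after
  at most $2k/\epsilon$ of the $m_j$ have been used. We reach a subgroup $H$ of
  index at most $(3r)^{2k/\epsilon}$ which acts by scalars on a subspace of
  dimension $u\ge\epsilon n$. Lemma~\ref{scalar} with $T=2k/\epsilon^2$ gives
  $|\bar H|\le T^T$. Hence
  $|\Gamma_S|\le2(3r)^{2k/\epsilon}T^T\le n^{Ck}$.

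  If $n^{\omega+\delta}\le r\le n^3$, this applies with $k=r/n^2$ and
  $\alpha=\delta$. Moreover $R_s(\sM{n})\le4R(M_{\langle n\rangle})=o(r)$ by
  \cite[Lemma 1.2]{poly17}. So Theorem~\ref{example} with $p=(1-o(1))k$ gives
  $\log\gamma(n,r)\ge(1-o(1))k\log k\ge(\delta-o(1))k\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
  Conner's decomposition gives $\gamma(3,18)\ge432$.\footnote{The scalar printed
  in \cite{con} as $a=-2^{-1/3}$ should be $-2^{1/3}$, as evaluation at $I$
  shows. This does not affect the symmetries.} Suppose $r\le37$ and
  $|\Gamma_S|>432$, so that $|\bar G|>216$. By Blichfeldt's classification
  \cite{bli}, a finite subgroup of $\PGL_3(\CC)$ fixes a point, preserves a
  triangle, has order at most 216, or is a Valentiner group. We exclude the first
  two cases.

  Suppose $\bar G$ preserves the coordinate triangle. Its diagonal subgroup $A$
  has order at least 37. The set $S$ is not a single $A$-orbit, since the
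  diagonals of the $m_j$ would then be proportional. So every term has a
  nontrivial stabilizer in $A$. If $\operatorname{diag}(t_1,t_2,t_3)$ fixes
  $m^{(3)}$, then $t_a/t_b$ is the same cube root of unity for all nonzero entries
  $(a,b)$ of $m$. A term containing the monomial $x_{12}x_{23}x_{31}$ therefore has
  a stabilizer of order 3 and involves no other variable. The same holds for
  $x_{21}x_{32}x_{13}$, and these two orbits account for at least 26 terms. A term
  containing $x_{11}x_{1b}x_{b1}$ has its stabilizer in $\{t_1=t_b\}$. For $b=2,3$
  these subgroups meet trivially. This gives two further orbits, whose sizes have
  product at least $|A|$ and so sum at least 13. Thus $r\ge39$, a contradiction.

  Suppose $\bar G$ fixes a point $[v]$ but preserves no triangle. Rescaling to fix
  $v$ embeds $\bar G$ in $\GL(W)$, where $W=v^\perp$. Its image in $\PGL(W)$ is
  neither cyclic nor dihedral, so it is $A_4$, $S_4$ or $A_5$. The stabilizer of a
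  nonzero vector of $W$ embeds in the stabilizer of a point of $\PP W$ in this
  image, and so has order at most 5. By the proof of Lemma~\ref{scalar}, some
  orbit sees $W$. The stabilizer of a term $m_j^{(3)}$ in it fixes $P_Wm_jv\ne0$.
  Thus $r>216/5$, again a contradiction.

  So $\bar G$ is a Valentiner group, and $|\Gamma_S|\le720$. A subgroup fixing a
  point embeds in $\GL_2(\CC)$. Every subgroup of $A_6$ of order greater than 10
  contains $A_4$ or $\ZZ_3^2\rtimes\{\pm1\}$, and neither has a faithful
  representation of dimension two. So point stabilizers have order at most 10.
  The 36 subgroups of order 10 are dihedral and conjugate. The preimage of one in
  $\SL(V)$ is nonabelian with an abelian subgroup of index two, so it splits $V$
  into irreducible pieces of dimensions one and two. Its commutant is spanned by
  $I$ and the projection $P_j$ onto the first piece.

  Each element of $A_6$ is conjugate to its inverse, so it has a lift with
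  eigenvalues $1,\lambda,\lambda^{-1}$. The character of $S^3V$ thus takes the
  values $10,-2,1,0,0$ on elements of orders $1,2,3,4,5$. Its norm is
  $(100+45\cdot4+80)/360=1$, so $S^3V$ is irreducible (compare \cite{bnrt}). By
  Schur's lemma, $\sum_jP_j^{\otimes3}$ is $36/10$ times the projection onto
  $S^3V$. That is,
  \[
    \sum_j\tr(P_jX)^3=\tfrac35\bigl((\tr X)^3+3\tr X\tr X^2+2\tr X^3\bigr).
  \]
  Writing $X=Y+tI$ with $\tr Y=0$, we find for any $a,b\in\CC$ that
  \begin{align*}
    \sum_j\bigl(a\tr(P_jY)+bt\bigr)^3
      &=\tfrac65a^3\tr Y^3+9a^2b\,t\tr Y^2+36b^3t^3,\\
    \tr X^3&=\tr Y^3+3t\tr Y^2+3t^3 .
  \end{align*}
  The first two coefficients agree exactly when $a^3=5/6$ and $b=2a/5$. The second
  line then exceeds the first by $\frac{27}{25}t^3=\frac1{25}(\tr X)^3$, which
  gives the stated decomposition. Since all Valentiner groups are conjugate,
  transposition followed by a suitable conjugation normalizes $\bar G$. It
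  permutes the subgroups of order 10, and hence the $P_j$. So this decomposition
  has 720 symmetries.

  It remains to exclude $r\le36$. To produce $t\tr Y^2$, some $m_j$ must be
  nonscalar with nonzero trace. The stabilizer of $m_j^{(3)}$ then commutes with
  $m_j$, so it is reducible, fixes a point, and has order at most 10. If $r\le36$,
  the order is 10 and this orbit is all of $S$. The sum of its terms is then the
  first line above for some $a$ and $b$, and we have just seen that this is never
  $\tr X^3$.
\end{proof}

The constant $C$ obtained in Theorem~\ref{main} is large, and I do not know its
best value. It can be found for groups which, like those of \eqref{agg} with
$p=o(n)$, act by scalars on a subspace of dimension $(1-o(1))n$. For these,
Lemma~\ref{scalar} with $T=k\log k$ bounds the logarithm of the order by
$(1+o(1))k\log k$, and Theorem~\ref{example} attains this when
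$n^{\omega+\delta}\le kn^2=o(n^3)$. For ranks $n^{\omega+o(1)}$,
Theorem~\ref{main} still gives $\log|\Gamma_S|\le n^{\omega-2+o(1)}$, but I do
not claim that this is sharp for decompositions of minimal rank.

\end{document}
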